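# Exact Minimax Rates for Smooth Classification under Lower Control of the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower control is the margin condition $\Delta_\eta^\zeta\le c|2\eta-1|$, where $\eta$ is the posterior probability and $\Delta_\eta$ is the distance to the decision boundary. It has been credited with letting histogram rules and localized SVMs beat the Audibert–Tsybakov rate, but those results also bound the size of the decision boundary. We determine what lower control achieves without such a bound. Let the inputs lie in a cube of dimension $d\ge2$, let $\eta$ be $\rho$-Hölder with noise exponent $q\in(0,\infty)$, let $\zeta\ge\min\{1,\rho\}$, and let the constants in these conditions be sufficiently large. Then the minimax excess risk has the exact order $n^{-\rho(q+1)/(\rho(q+2)+d^*)}$. If $\zeta\ge\rho$, then $d^*=d$ and nothing is gained. If $\zeta<\rho$, then $d^*=d-\frac{\rho-\zeta}{\zeta(\rho-1)}$ for arbitrary marginals and $d^*=d-1$ for marginals with regular support. The jump at $\zeta=\rho$ comes from a rigidity theorem: on a regular support, lower control with $1\le\zeta<\rho$ forces the decision boundary to have dimension at most $d-1$. We also find the exact rates for bounded densities. All these rates are attained adaptively, in polynomial time and without logarithmic factors, by a localized Gaussian least squares SVM that discards part of its sample.

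## 1. Introduction

Localized support vector machines (SVMs) divide the input space into cells and train one kernel machine per cell. They were designed to save time and memory, and they retain the learning rates known for global SVMs, see (Meister and Steinwart, 2016), (Thomann et al., 2017) and (Hamm and Steinwart, 2021). Blaschzyk and Steinwart (2019) went further and stated classification rates that are faster than a classical minimax rate. This is possible only because they make additional assumptions, and one would like to know which assumption is responsible and how much it can give.

There are two classical minimax theories of classification. Both use Tsybakov's noise exponent $q$. In the first, the decision boundary is assumed to be smooth, see (Mammen and Tsybakov, 1999) and (Tsybakov, 2004), and the rates involve its dimension $d-1$. In the second, the posterior probability $\eta$ is assumed to be $\rho$-Hölder. With the notation

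$$\psi_n(q,d^*):=n^{-\frac{\rho(q+1)}{\rho(q+2)+d^*}},\tag{1}$$

Audibert and Tsybakov (2007) showed that the minimax rate is then $\psi_n(q,d)$ when the marginal density is not required to be bounded away from zero.

Blaschzyk and Steinwart (2018, 2019) added the *lower control* condition $\Delta_\eta^\zeta\le c|2\eta-1|$, which confines labels close to a coin flip to the vicinity of the decision boundary. For $\rho\le1$ they gave rates $\psi_n(q,d^*)$ with $d^*<d$, and they attributed the gain to lower control. However, both papers also assume a rectifiable decision boundary, whose measure enters the constants, and neither gives lower bounds. Lower bounds under related geometric conditions, such as those in (Castro and Nowak, 2008) and (García and Petersen, 2025), concern models in which the boundary is a graph from the outset. To our knowledge, the value of lower control itself has not been determined.

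In this paper we determine it for all $d\ge2$, $\rho>0$, $q\in(0,\infty)$ and $\zeta\ge\min\{1,\rho\}$, provided that the constants defining the model are not too small. Lower control improves the Audibert–Tsybakov rate if and only if $\zeta<\rho$. This never happens for $\rho\le1$, so the earlier gains depend on the assumption on the boundary. For $\zeta<\rho$ the answer depends on the support of the marginal distribution. On arbitrary supports, $d^*$ increases continuously from $d-1$ to $d$ as $\zeta$ increases from $1$ to $\rho$. On regular supports, $d^*$ equals $d-1$ for every $\zeta<\rho$ and jumps to $d$ at $\zeta=\rho$.

The reason for the jump is that, on regular supports and for $1\le\zeta<\rho$, lower control *implies* the other two standard assumptions. The boundary has dimension at most $d-1$, and for bounded densities Tsybakov's condition holds outside $\{\eta=1/2\}$ with exponent $1/\lfloor\zeta\rfloor$. As a consequence, even for the uniform distribution the minimax exponent is a step function of $\zeta$.

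Section 2 introduces the assumptions and a localized least squares SVM with a thinning step. Section 3.1 contains the main results, and Section 3.2 relates them to known rates. The proofs are in Section 4. A counting lemma for zeros of smooth functions is proved in the Appendix.

## 2. Preliminaries

Let $d\ge2$ and $\Omega:=[-1,1]^d$. The dataset $D=((x_1,y_1),\dots,(x_n,y_n))$ is drawn i.i.d. from a distribution $P$ on $\Omega\times\{-1,1\}$. We write $X:=\operatorname{supp}P_X$, $\eta(x):=P(y=1|x)$ and $f:=2\eta-1$. Moreover, $\lambda^d$ is the Lebesgue measure and $B_r(x)$ is the closed Euclidean ball. With $\operatorname{sign}0:=1$, the excess classification risk of a function $g$ on a set $T$ is

$$\mathcal E_T(g):=\int_T|f|\,\mathbf 1_{\{\operatorname{sign}g\ne\operatorname{sign}f\}}\,dP_X,\qquad \mathcal E(g):=\mathcal E_\Omega(g).$$

Let $X_1$, $X_{-1}$ and $X_0$ be the subsets of $X$ on which $f$ is positive, negative and zero. The distance to the decision boundary is $\Delta_\eta(x):=\operatorname{dist}(x,X_{\mp1})$ for $x\in X_{\pm1}$ and $\Delta_\eta(x):=0$ for $x\in X_0$, where $\operatorname{dist}(x,\emptyset):=\infty$.

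Fix $M\ge1$ and $\rho>0$, and put $m:=\lceil\rho\rceil-1$. Our basic assumptions are the following.

**(S)** $f$ has a version that extends to an $m$ times continuously differentiable function on $\mathbb R^d$. Its partial derivatives of orders $0,\dots,m$ are bounded by $M$, and those of order $m$ are $(\rho-m)$-Hölder with constant $M$.

**(NE)** $P_X(|f|<t)\le(Mt)^q$ for all $t>0$.

**(LC)** $\Delta_\eta(x)^\zeta\le M|f(x)|$ for $P_X$-almost all $x$.

We always use the version from (S), and we write $\|\nabla^if(x)\|:=\max_{\|e\|=1}|\partial_e^if(x)|$. Under (S), $|f|$ is at most a constant multiple of $\Delta_\eta^{\min\{1,\rho\}}$. Hence (LC) with $\zeta<\min\{1,\rho\}$ bounds both $\Delta_\eta$ and $|f|$ away from zero on $X_1\cup X_{-1}$. We exclude this degenerate case.

The next three assumptions are made only where we say so.

**(R)** The support is regular, that is, $\lambda^d(X\cap B_r(x))\ge r^d/M$ for all $x\in X$ and $r\in(0,1]$.

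**(B)** $P_X$ has a Lebesgue density bounded by $M$.

**(G′)** For all $r\in(0,1]$, the set $\{x\in X_1\cup X_{-1}:\Delta_\eta(x)\le r\}$ can be covered by $Mr^{1-d}$ balls of radius $r$.

Condition (R) concerns only the set $X$. For large $M$ it holds for every marginal with support $\Omega$, however singular. Together, (R) and (B) form the mild density assumption of Audibert and Tsybakov (2007). Condition (G′) is a quantitative counterpart of assumption (G) in (Blaschzyk and Steinwart, 2019). If $X$ is convex, $f$ is continuous and $X_0$ is a Lipschitz image of a bounded subset of $\mathbb R^{d-1}$, then (G′) holds for some $M$.

We now describe the learning method. Let $H$ be the reproducing kernel Hilbert space of the Gaussian kernel $\exp(-\|x-x'\|^2)$ on $\mathbb R^d$, with canonical feature map $\Phi$. For $S\subset\{1,\dots,n\}$ put

$$\Sigma_S:=\operatorname{id}+\sum_{i\in S}\Phi(x_i)\otimes\Phi(x_i),\qquad v_S(x):=\langle\Phi(x),\Sigma_S^{-1}\Phi(x)\rangle .$$

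We have $v_\emptyset=1$, and $v_S$ decreases when $S$ grows. Also $v_S(x)=1-k_S(x)^\top(I+K_S)^{-1}k_S(x)$, where $K_S$ is the kernel matrix of $(x_i)_{i\in S}$ and $k_S(x)$ is the vector of their kernel values at $x$.

Let $a,b\ge1$ be integers, and let $\mathcal A_r$ be the partition of $\Omega$ into cubes of side $r=2^{-a}$. On each cell $A\in\mathcal A_r$ we proceed as follows.

1. Start with $S=\emptyset$ and make passes $p=1,\dots,b$. In pass $p$, visit the indices $i\notin S$ with $x_i\in A$ in increasing order, and add $i$ to $S$ if currently $v_S(x_i)>4^{-p}$. Let $S_p$ be the set after pass $p$, with $S_0:=\emptyset$.
2. Compute the least squares SVM

$$f_A:=\operatorname*{arg\,min}_{g\in H}\ \frac1n\|g\|_H^2+\frac1n\sum_{i\in S_b}(y_i-g(x_i))^2 .\tag{2}$$

We call $f_{D,r,b}:=\sum_A\mathbf 1_Af_A$ the *thinned localized SVM*. The first step does not look at the labels. Selecting samples by such a variance criterion is familiar from selective sampling (Cesa-Bianchi et al., 2009). Choosing the design to limit the effect of misspecification is familiar from linear bandits, see (Lattimore et al., 2020) and (Zhang et al., 2023).

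The *training validation* version $f_D^{\mathrm{TV}}$ computes these functions on the first $\lfloor n/2\rfloor$ samples for all $a,b\in\{1,\dots,\lceil\log_2n\rceil\}$. It returns one with the fewest classification errors on the remaining samples. It uses none of $\rho,q,\zeta,M$, and it needs a number of arithmetic operations and kernel evaluations that is polynomial in $n$.

Unless stated otherwise, $c$ and $C$, with or without indices, are positive constants depending only on $d,\rho,q,\zeta,M$. We write $u\simeq v$ if $cv\le u\le Cv$. The symbol $\mathbb E$ denotes expectation over $D$.

## 3. Classification Rates

### 3.1 Minimax Rates under Lower Control

For $1\le\zeta<\rho$ put $\omega:=\frac{\rho-\zeta}{\zeta(\rho-1)}\in(0,1]$. We distinguish three cases.

| Case | Conditions | $d^*$ | $q_0$ |
|---|---|---|---|
| 1 | $\zeta\ge\rho$, with or without (R) | $d$ | $0$ |
| 2 | $1\le\zeta<\rho$, without (R) | $d-\omega$ | $\omega$ |
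| 3 | $1\le\zeta<\rho$, with (R) | $d-1$ | $1/\lfloor\zeta\rfloor$ |

**Theorem 1.** *Let $d\ge2$, $\rho>0$, $q\in(0,\infty)$ and $\zeta\in[\min\{1,\rho\},\infty)$. Let $\mathcal P$ be the class of all distributions satisfying (S), (NE) and (LC), or its subclass defined by (R), by (B), or by both. Take $d^*$ and $q_0$ from the table. Put $q^*:=\max\{q,q_0\}$ if (B) is imposed and $q^*:=q$ otherwise. Then, for all $n\ge3$,*

$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(f_D^{\mathrm{TV}})\le C\,\psi_n(q^*,d^*).$$

*Conversely, there is an $M_0=M_0(d,\rho,q,\zeta)$ such that, for $M\ge M_0$ and $n\ge3$, every learning method $D\mapsto g_D$ satisfies*

$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(g_D)\ge c\,\psi_n(q^*,d^*).$$

**Remark 2.** Let $Z:=\{x\in\Omega:f(x)=0\}$. A segment from $X_1$ to $X_{-1}$ meets $Z$, so $\operatorname{dist}(\cdot,Z)\le\Delta_\eta$ on $X$. Sets of full $P_X$-measure are dense in $X$. By continuity, (S) and (LC) therefore imply the Łojasiewicz inequality

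$$\operatorname{dist}(x,Z)^\zeta\le M|f(x)|\qquad\text{for all }x\in X.\tag{3}$$

Our upper bounds use (LC) only through (3).

The following informal picture explains the table. Suppose that the decision boundary consists of parallel sheets at distance $s$. Smoothness allows $f$ to have height $s^\rho$ and slope $s^{\rho-1}$, so points with $|f|\simeq\varepsilon$ lie at distance $\varepsilon s^{1-\rho}$ from a sheet. Lower control requires this distance to be at most of order $\varepsilon^{1/\zeta}$, which leaves room for $\varepsilon^{-(1-\omega)/\rho}$ sheets. Each sheet carries $\varepsilon^{-(d-1)/\rho}$ independent signs, for a total of $\varepsilon^{-(d-\omega)/\rho}$. A regular support must also contain points at distance of order $s$ from the sheets. There, lower control reads $s^\zeta\le Cs^\rho$, and for $\zeta<\rho$ only boundedly many sheets remain.

The next theorem shows that this last conclusion does not depend on the shape of the boundary.

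**Theorem 3 (Rigidity).** *Let $1\le\zeta<\rho$ and $k:=\lfloor\zeta\rfloor$, and let $P$ satisfy (S), (LC) and (R). Then, with constants depending only on $d,\rho,\zeta,M$:*

*i) $\max_{0\le i\le k}\|\nabla^if(x)\|\ge c$ for all $x\in X_1\cup X_{-1}$;*

*ii) (G′) holds with $C$ in place of $M$;*

*iii) $\lambda^d(\{x\in X:0<|f(x)|\le t\})\le Ct^{1/k}$ for all $t>0$.*

For $C^\infty$ functions, a qualitative relative of this statement is the theorem of Thom (1967) that the zero set of a Łojasiewicz ideal has a dense set of smooth points. Here we need finite smoothness, uniform constants and the exact threshold $\zeta<\rho$. The integer part in iii) is sharp even for the uniform distribution.

**Corollary 4.** *Let $d\ge2$, $\rho>0$, $\zeta\in[\min\{1,\rho\},\infty)$, and let $M$ be sufficiently large. Consider all $P$ that satisfy (S) and (LC) and whose marginal is uniform on $\Omega$, without assuming (NE). The minimax expected excess risk over this class is of exact order*

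$$n^{-\frac{\rho(1+1/\lfloor\zeta\rfloor)}{2\rho+d}}\quad\text{if }\zeta<\rho,\qquad\qquad n^{-\frac{\rho}{2\rho+d}}\quad\text{if }\zeta\ge\rho.$$

Finally, we record what happens if the size of the boundary is bounded by assumption. The upper bound combines the thinned localized SVM with dyadic pruning in the spirit of (Scott and Nowak, 2006) and (Binev et al., 2014).

**Theorem 5.** *Let $d\ge2$, $\rho>0$, $q\in(0,\infty)$, and let $M$ be sufficiently large. The minimax expected excess risk under (S), (NE) and (G′) is of exact order $\psi_n(q,d-1)$, and it is attained without knowledge of $\rho,q,M$. The order does not change if (R), or (LC) with a fixed $\zeta\ge\min\{1,\rho\}$, or both are added.*

### 3.2 Comparison of Rates

Throughout this section we assume (S) and (NE).

**Localized SVMs and histogram rules.** Suppose that $\rho\le1$, that (LC) holds and that the boundary is rectifiable. For $\zeta=\rho$, Blaschzyk and Steinwart (2018, Section 4) obtain the rate $\psi_n(q,d-\frac\rho{1+\rho})$ for the histogram rule. For $\zeta\ge\rho$, Blaschzyk and Steinwart (2019, Section 3.2) state the rate

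$$\psi_n\Big(q,\ d-\tfrac{\rho+d}{1+\max\{d,\zeta\}}\Big)$$

for localized hinge loss SVMs, up to an arbitrarily small loss in the exponent. These parameters belong to Case 1. By Theorem 1, no method improves on $\psi_n(q,d)$ uniformly once the bound on the size of the boundary is dropped. By Theorem 5, such a bound in the form (G′) gives $\psi_n(q,d-1)$ without any lower control. This exponent is better than the displayed one unless $\rho=1$ and $\zeta\le d$, where the two agree. Our method uses the least squares loss and thinning, and we do not claim that hinge loss SVMs attain our rates. ◀

**Plug-in and tree-based classifiers.** Under (R) and (B), Audibert and Tsybakov (2007, Theorems 4.1 and 4.3) establish the minimax rate $\psi_n(q,d)$, using empirical risk minimization over a net of the Hölder ball. Binev et al. (2014) attain it adaptively for $\rho\le2$ and arbitrary marginals, up to a logarithmic factor. Theorem 1 shows that this lower bound survives lower control with $\zeta\ge\rho$, and that the rate improves by a power of $n$ whenever $1\le\zeta<\rho$. ◀

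**Smooth boundaries.** For boundaries that are graphs of $s$-Hölder functions and for bounded densities, the rate in (Mammen and Tsybakov, 1999) and (Tsybakov, 2004) is $n^{-(q+1)/(q+2+q(d-1)/s)}$. Let $k=\lfloor\zeta\rfloor$. Our rate $\psi_n(1/k,d-1)$, which holds in Case 3 under (B) if $q\le1/k$, equals this expression with noise exponent $1/k$ and $s=\rho/k$. For $\zeta=1$ and $X=\Omega$ this is to be expected from the implicit function theorem. For $k\ge2$ the boundary need not even be a manifold, as $f(x)=x_1x_2$ with $\zeta=2$ shows. Thus lower control connects the two classical theories, and Case 2 produces every dimension between theirs. ◀

## 4. Proofs

For $t\in(0,1]$ we write $X^t:=\{x\in X:t/2<|f(x)|\le t\}$. We put $\vartheta:=\frac{\zeta-1}{\zeta(\rho-1)}$ in Case 2 and $\vartheta:=0$ in Case 3. In both cases $d^*=d-1+\rho\vartheta$ and $\vartheta<1/\zeta$. In Case 2 we also have $1/\zeta-\vartheta=\omega$.

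### 4.1 Proof of Main Results

We use a standard bound for empirical risk minimization, obtained by integrating the tail bound in (Steinwart and Christmann, 2008, Theorem 7.2) with the variance bound of their Theorem 8.24. If (NE) holds and $\hat g$ minimizes the number of errors on $n$ samples over a fixed finite set $\mathcal G$ of classifiers, then

$$\mathbb E\,\mathcal E(\hat g)\le6\min_{g\in\mathcal G}\mathcal E(g)+C\Big(\frac{\log(1+|\mathcal G|)}n\Big)^{\frac{q+1}{q+2}}.\tag{4}$$

The other ingredients, including Theorem 3, are proved in Sections 4.2–4.4.

**Proof of Theorem 1.** *Upper bound.* Since $q>0$, we have $P_X(X_0)=0$. Under (B), Proposition 9 in Case 2 and Theorem 3 iii) in Case 3 give (NE) with exponent $q_0$ and a constant $C$. Hence we may assume $q=q^*$. We may also assume that $n$ is large.

Choose $b$ such that $\varepsilon:=2^{-b}\simeq n^{-\rho/(\rho(q+2)+d^*)}$. Let $r$ be the largest power of two with $r^\rho\le c_*\varepsilon$, where $c_*$ is the constant of Theorem 6. Since $d^*\ge1$, the pair $(r,b)$ is a candidate of $f_D^{\mathrm{TV}}$ for large $n$. Let $N(t)$ be the number of cells that meet $X^t$. We claim that

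$$\sum_{i=0}^{b-1}2^iN(2^{-i})\le C\varepsilon^{-1-d^*/\rho}.\tag{5}$$

In Case 1 this follows from $N(t)\le Cr^{-d}$. In Cases 2 and 3, let $t\in[\varepsilon,1]$ and $u:=t^{1/\rho}$. Then $u\ge\max\{r,t^{1/\zeta}\}$, and Proposition 9 gives

$$N(t)\le C(u/r)^d\,u^{1-d}t^{-\vartheta}=Cr^{-d}t^{1/\rho-\vartheta}.$$

As $\rho>1$, the exponent $1/\rho-\vartheta-1$ is negative. The sum in (5) is therefore at most $Cr^{-d}\varepsilon^{1/\rho-\vartheta-1}$, which proves the claim.

By Theorem 6, this candidate has expected excess risk at most

$$C\big(\varepsilon^{q+1}+n^{-1}\varepsilon^{-1-d^*/\rho}\big)\le C\psi_n(q,d^*).$$

Now apply (4) conditionally on the training half, with $|\mathcal G|\le\lceil\log_2n\rceil^2$. The additional term is of smaller order because $d^*>0$.

*Lower bound.* The constants in this part do not depend on $M$. Choose $h\simeq n^{-1/(\rho(q^*+2)+d^*)}$ with $1/h\in\{12,20,28,\dots\}$, and take the sets and functions of Lemma 10. Let $U_A$ denote the uniform distribution on $A$. Put $w:=\min_\sigma|f_\sigma|^{q^*}$ and

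$$\mu:=\tfrac14h^{\rho q^*}U_T+\tfrac1{4n}\,w\,U_X+\kappa\,U_W,$$

where $\kappa\in[1/2,1]$ makes $\mu$ a probability measure. Let $P_\sigma$ have marginal $\mu$ and posterior $(1+f_\sigma)/2$.

Since $w>0$ almost everywhere, the support of $\mu$ is exactly $X$. Thus (S) and (LC) hold with a constant $C$. So does (R) in Cases 1 and 3, where $X=\Omega$. Next,

$$\mu(|f_\sigma|<t)\le h^{\rho q^*}\mathbf 1_{\{t>ch^\rho\}}+t^{q^*}+\mathbf 1_{\{t>c\}}\le Ct^{q^*}.$$

Hence (NE) holds with exponent $q^*$, and so with exponent $q$. The density of $\mu$ is at most $C(1+h^{\rho(q^*-q_0)})$, which is bounded when (B) is imposed. Consequently, all $P_\sigma$ belong to $\mathcal P$ if $M\ge M_0$.

Finally, $\mu(Q_j)\le Ch^{\rho q^*+d^*}+1/n$, so that $nh^{2\rho}\mu(Q_j)\le C$. Lemma 11 gives the lower bound $ch^{\rho(q^*+1)}\simeq\psi_n(q^*,d^*)$. ∎

**Proof of Corollary 4.** We are in Case 1 or Case 3. We have $P_X(0<|f|\le t)\le Ct^{q_0}$, trivially in Case 1 and by Theorem 3 iii) in Case 3. Under this inequality and (S), and for a density bounded above and away from zero on a regular support, a local polynomial plug-in rule has expected excess risk at most $Cn^{-\rho(1+q_0)/(2\rho+d)}$, see (Audibert and Tsybakov, 2007, Theorem 3.3).

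For the converse, apply Lemmas 10 and 11 with $\mu=U_\Omega$ and $h\simeq n^{-1/(2\rho+d)}$. Then $nh^{2\rho}\mu(Q_j)\le C$ and $h^\rho\mu(T)\simeq h^{\rho(1+q_0)}$. ∎

**Proof of Theorem 5.** For the lower bound, repeat the proof of Theorem 1 with $q^*=q$, $d^*=d-1$ and the last family of Lemma 10. Its boundaries are uniformly Lipschitz graphs, so (G′) holds with a constant $C$.

For the upper bound, call a partition of $\Omega$ dyadic if it arises by repeatedly splitting a cube into $2^d$ equal cubes. Given a classifier $g$, let $\mathcal G_N(g)$ consist of all classifiers that equal $1$, $-1$ or $g$ on each cube of some dyadic partition with at most $N$ cubes. The tree of such a partition has at most $2N$ nodes, so $|\mathcal G_N(g)|\le e^{CN}$.

Split the sample into three parts of nearly equal size. On the first part, compute the thinned localized SVMs for all candidates $(r,b)$, and denote their signs by $g_{r,b}$. On the second part, minimize the empirical error over $\mathcal G_N(g_{r,b})$ for all $(r,b)$ and all $N\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. On the third part, select among the resulting classifiers by their empirical error.

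Choose $\varepsilon=2^{-b}$ and $r$ as in the proof of Theorem 1, with $d^*=d-1$. Consider the dyadic partition in which a cube is split whenever its side exceeds $r$ and it meets both $X_1$ and $X_{-1}$. By (G′), at most $Cs^{1-d}$ dyadic cubes of side $s$ meet both sets. Since $d\ge2$, the partition has at most $Cr^{1-d}$ cubes.

The cubes of this partition that meet both sets are cells of $\mathcal A_r$, and we use $g_{r,b}$ on them. On every other cube a constant has zero excess risk. Theorem 6, applied to the former cells, bounds the expected excess risk of this classifier by

$$C\varepsilon^{q+1}+Cr^{1-d}/(n\varepsilon)\le C\varepsilon^{q+1}.$$

For $N\simeq r^{1-d}$ we also have $(N/n)^{(q+1)/(q+2)}\simeq\varepsilon^{q+1}$. Two applications of (4) finish the proof. ∎

### 4.2 An Oracle Inequality for Thinned Localized SVMs

The following bound needs no assumption on the marginal beyond (NE).

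**Theorem 6.** *Let $P$ satisfy (S) and (NE). There is a $c_*=c_*(d,\rho)\in(0,1]$ with the following property. Let $r^\rho\le c_*2^{-b}$, let $T$ be a union of cells of $\mathcal A_r$, and let $N_T(t)$ be the number of these cells that meet $X^t$. Then*

$$\mathbb E\,\mathcal E_T(f_{D,r,b})\le C\,2^{-b(q+1)}+\frac Cn\sum_{i=0}^{b-1}2^iN_T(2^{-i}).$$

We first show that, on a small cell, $H$ behaves like a space of bounded dimension.

**Lemma 7.** *Assume (S). For every $A\in\mathcal A_r$ there are a subspace $V\subset H$ of dimension $K:=\binom{m+d}d$ and a function $g\in H$ with $\|g\|_H\le C$ such that, for all $x\in A$,*

$$\operatorname{dist}(\Phi(x),V)^2\le(2d)^{m+1}r^{2\rho}\qquad\text{and}\qquad|f(x)-g(x)|\le Cr^\rho .$$

**Proof.** Let $z$ be the center of $A$. The functions

$$e_\alpha(x):=\sqrt{2^{|\alpha|}/\alpha!}\,(x-z)^\alpha e^{-\|x-z\|^2},\qquad\alpha\in\mathbb N_0^d,$$

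form an orthonormal basis of $H$, by (Steinwart and Christmann, 2008, Theorem 4.42) and translation invariance. Let $V$ be the span of those with $|\alpha|\le m$. With $\tau:=2\|x-z\|^2\le2dr^2$ we have

$$\operatorname{dist}(\Phi(x),V)^2=\sum_{|\alpha|>m}e_\alpha(x)^2=e^{-\tau}\sum_{i>m}\frac{\tau^i}{i!}\le\tau^{m+1}.$$

This gives the first bound, because $m+1\ge\rho$. Let $R$ be the Taylor polynomial of degree $m$ at $z$ of $fe^{\|\cdot-z\|^2}$. Its coefficients are bounded by $C$, so $g:=Re^{-\|\cdot-z\|^2}$ satisfies $\|g\|_H\le C$. Taylor's theorem gives the second bound. ∎

We fix $c_*$ by $(2d)^{m+1}c_*^2=1/4$. The next lemma says that thinning keeps few samples, and that these determine the function well at most test points.

**Lemma 8.** *Let $r^\rho\le c_*2^{-b}$, $A\in\mathcal A_r$ and $1\le p\le b$. Then*

*i) $|S_p|\le C4^p$ for every dataset of any size;*

*ii) $\mathbb E\,P_X(\{x\in A:v_{S_p}(x)>4^{-p}\})\le C4^p/n$.*

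**Proof.** i) Suppose that pass $p$ adds $N$ indices, and put $\nu:=N4^{-p}$. For these indices let $\xi_i:=\Sigma_{S_{p-1}}^{-1/2}\Phi(x_i)$, and let $\Xi:=\sum_i\xi_i\otimes\xi_i$. By the determinant formula for rank one updates, $\det(\operatorname{id}+\Xi)$ is the product of the numbers $1+v_S(x_i)$, each taken at the moment when $i$ is added. Hence

$$\log\det(\operatorname{id}+\Xi)\ge N\log(1+4^{-p})\ge\nu/2 .$$

On the other hand, $\|\xi_i\|^2=v_{S_{p-1}}(x_i)\le4^{1-p}$. For $p=1$ this is trivial, and for $p>1$ it holds because $i$ was rejected in pass $p-1$. So every eigenvalue of $\Xi$ is at most $4\nu$.

Since $\Sigma_{S_{p-1}}^{-1/2}$ is a contraction, Lemma 7 shows that every $\xi_i$ has squared distance at most $4^{-b}/4$ from the $K$-dimensional space $\Sigma_{S_{p-1}}^{-1/2}V$. By Ky Fan's maximum principle, the eigenvalues of $\Xi$ other than the $K$ largest sum to at most $\nu/4$. Therefore

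$$\nu/2\le K\log(1+4\nu)+\nu/4,$$

which gives $\nu\le C$. Summing over the passes proves i).

ii) We use a leave-one-out argument. Run the first $p$ passes on $n+1$ i.i.d. points, and call the result $S'_p$. If $x_i\in A$ and $i\notin S_p'$, then $v_{S'_p}(x_i)\le4^{-p}$, and deleting $x_i$ does not change the selected points.

Let $F_i$ be the event that $x_i\in A$ and that the set $S_p$ computed from the other $n$ points satisfies $v_{S_p}(x_i)>4^{-p}$. We have just seen that $F_i$ implies $i\in S_p'$. Each $F_i$ has probability equal to the expectation in ii). Hence $n+1$ times this expectation is at most $\mathbb E|S'_p|\le C4^p$. ∎

**Proof of Theorem 6.** Fix a cell $A$ and a point $x\in A$, and condition on $x_1,\dots,x_n$. Write $S:=S_b$ and $v:=v_S(x)$. The solution of (2) satisfies

$$f_A(x)=\sum_{i\in S}w_iy_i,\qquad w_i:=\langle\Sigma_S^{-1}\Phi(x),\Phi(x_i)\rangle.$$

Let $g$ be the function from Lemma 7. The definition of $\Sigma_S$ gives

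$$\sum_{i\in S}w_i^2+\|\Sigma_S^{-1}\Phi(x)\|^2=v,\qquad\sum_{i\in S}w_ig(x_i)=g(x)-\langle\Sigma_S^{-1}\Phi(x),g\rangle .$$

By the Cauchy–Schwarz inequality and Lemma 8 i), it follows that

$$\Big|\sum_{i\in S}w_if(x_i)-f(x)\Big|\le Cr^\rho\sqrt{|S|v}+C\sqrt v+Cr^\rho\le C(\sqrt v+2^{-b}).$$

This is the step that needs thinning, since it requires $r^\rho\sqrt{|S|}\le C$.

Let $p(x)$ be the largest $p\in\{0,\dots,b\}$ with $v_{S_p}(x)\le4^{-p}$. Then $v\le4^{-p(x)}$, so the bias above is at most $C_12^{-p(x)}$. The labels are conditionally independent with means $f(x_i)$, and the weights do not depend on them. If $|f(x)|\ge2C_12^{-p(x)}$, Hoeffding's inequality bounds the conditional probability of a wrong sign at $x$ by $\exp(-4^{p(x)}f(x)^2/8)$. Otherwise this expression is at least $\exp(-C_1^2/2)$. In either case, for $x\in X^t$ the conditional probability of a wrong sign is at most

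$$C\exp\big(-4^{p(x)}t^2/32\big).$$

If $p(x)=p<b$, then $v_{S_{p+1}}(x)>4^{-p-1}$. By Lemma 8 ii), the expected mass of the points in $A\cap X^t$ that receive a wrong sign is thus at most

$$Ce^{-4^bt^2/32}P_X(A\cap X^t)+\frac Cn\sum_{p=0}^{b-1}4^pe^{-4^pt^2/32}\le Ce^{-4^bt^2/32}P_X(A\cap X^t)+\frac C{nt^2}.$$

Multiply by $t$, and sum over the cells in $T$ that meet $X^t$ and over $t=1,\frac12,\dots,2^{1-b}$. The second terms give the sum in the theorem. By (NE), the first terms give at most $C\sum_tt^{q+1}e^{-4^bt^2/32}\le C2^{-b(q+1)}$. The remaining points satisfy $|f|\le2^{-b}$, and by (NE) they contribute at most $C2^{-b(q+1)}$. ∎

### 4.3 Geometry under Lower Control

In this subsection $\rho>1$, so $m\ge1$. Following an idea of Fefferman and Phong (1978), we attach to each point the scale

$$\ell(x):=\max_{0\le i\le m}\|\nabla^if(x)\|^{1/(\rho-i)} .$$

Below this scale, the Taylor polynomial at $x$ dominates its remainder. For $\|y-x\|\le u$, a unit vector $e$ and $0\le i\le m$, Taylor's theorem gives

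$$|\partial_e^if(y)-\partial_e^if(x)|\le C\Big(\sum_{i<j\le m}\|\nabla^jf(x)\|u^{j-i}+u^{\rho-i}\Big).\tag{6}$$

In particular,

$$\ell(y)\le C(\ell(x)+\|y-x\|),\tag{7}$$

and for $\tau\in(0,1]$,

$$|\partial_e^if(y)-\partial_e^if(x)|\le C\tau^{\rho-m}\ell(x)^{\rho-i}\qquad\text{if }\|y-x\|\le\tau\ell(x).\tag{8}$$

**Proof of Theorem 3.** Note that $1\le k\le m$.

i) Fix $x\in X$ with $f(x)\ne0$, and put $J(u):=\max_{0\le i\le m}\|\nabla^if(x)\|u^i$. We claim that there are constants $C_1$ and $c_1$ such that, for all $u\in(0,1]$,

$$J(u)\ge C_1u^\rho\quad\Longrightarrow\quad J(u)\ge c_1u^\zeta .\tag{9}$$

We use the Remez inequality of Brudnyi and Ganzburg (1973). It states that $\sup_{B_1(0)}|R|\le C\sup_F|R|$ for all polynomials $R$ of degree at most $m$ and all measurable $F\subset B_1(0)$ with $\lambda^d(F)\ge1/M$. By (R), scaling and the equivalence of norms on polynomials, there is a $y\in X\cap B_u(x)$ at which the Taylor polynomial of $f$ at $x$ has modulus at least $2cJ(u)$.

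The Taylor remainder is at most $Cu^\rho$. If $C_1$ is large enough, the premise of (9) therefore gives

$$cJ(u)\le|f(y)|\le CJ(u).$$

By (6), it also gives $\|\nabla f\|\le CJ(u)/u$ on $B_{2u}(x)$. Hence $\operatorname{dist}(y,Z)\ge c'u$. Now (3) yields $(c'u)^\zeta\le MCJ(u)$, which proves (9).

Since $\zeta<\rho$, there is a constant $u_1\in(0,1]$ with $C_1u^\rho<c_1u^\zeta$ on $(0,u_1]$. By (9), the continuous function $J(u)-C_1u^\rho$ has no zero in $(0,u_1]$. It is positive near $0$, because $f(x)\ne0$. So it is positive on all of $(0,u_1]$, and (9) gives $J(u)\ge c_1u^\zeta$ there.

The terms of $J(u)$ with $i>k$ are at most $Cu^{k+1}$, and $k+1>\zeta$. For a sufficiently small constant $u=u_2\le u_1$, they are smaller than $c_1u_2^\zeta$. Hence some term with $i\le k$ is at least $c_1u_2^\zeta$, which proves i).

ii) Let $x\in X_1\cup X_{-1}$ with $\Delta_\eta(x)\le r$. There is a $z\in Z$ with $\|x-z\|\le r$, and $\ell(x)\ge c$ by i). If $r$ is below a suitable constant, (7) gives $\ell(z)\ge c'$. By Lemma 12, all such zeros are covered by $Cr^{1-d}$ balls of radius $r$. Doubling the radii covers all such $x$, and each doubled ball is covered by $C$ balls of radius $r$. For larger $r$ the assertion is trivial.

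iii) We may assume that $t$ is smaller than the constant in i). For every $x\in X$ with $0<|f(x)|\le t$, there are then an $i\in\{1,\dots,k\}$ and a unit vector $e$ with $|\partial_e^if(x)|\ge c$. By (S), we have $|\partial_e^if|\ge c/2$ on a ball of constant radius around $x$. Boundedly many of these balls cover the set in question.

The one-dimensional sublevel estimate states that $|\varphi^{(i)}|\ge\gamma$ on an interval implies $\lambda^1(\{|\varphi|\le t\})\le C_i(t/\gamma)^{1/i}$ on that interval, see (Carbery et al., 1999, Section 2). Apply it to the chords of each ball in direction $e$. Fubini's theorem gives the bound $Ct^{1/i}\le Ct^{1/k}$. ∎

**Proposition 9.** *In Cases 2 and 3, let $P$ satisfy (S) and (LC), and also (R) in Case 3. For $t\in(0,1]$ and $u\in[t^{1/\zeta},1]$, the set $X^t$ can be covered by $Cu^{1-d}t^{-\vartheta}$ balls of radius $u$. In Case 2, moreover, $\lambda^d(\{x\in X:0<|f(x)|\le t\})\le Ct^\omega$.*

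**Proof.** Let $x\in X^t$. By (3) there is a $z\in Z$ with $\|x-z\|\le(Mt)^{1/\zeta}$. We first show that $\ell(x)\ge ct^\vartheta$. In Case 3 this follows from Theorem 3 i). In Case 2, we have $\ell(x)\ge(t/2)^{1/\rho}$ and $\zeta<\rho$, so $\|x-z\|\le C\ell(x)$. By (7), $\|\nabla f\|\le C\ell(x)^{\rho-1}$ on the segment from $x$ to $z$. The mean value theorem gives

$$t/2\le C\ell(x)^{\rho-1}t^{1/\zeta},$$

which is the desired bound.

By (7), we now have $ct^\vartheta\le C(\ell(z)+t^{1/\zeta})$. Since $\vartheta<1/\zeta$, this implies $\ell(z)\ge c't^\vartheta$ whenever $t$ is below a suitable constant. Lemma 12 then covers $X^t$ by $Cu^{1-d}t^{-\vartheta}$ balls of radius $Cu$, and each of these is covered by $C$ balls of radius $u$. For larger $t$, the radius $u$ is bounded below and the assertion is trivial.

The choice $u=t^{1/\zeta}$ gives $\lambda^d(X^t)\le Ct^{1/\zeta-\vartheta}$. Summing over $t,t/2,t/4,\dots$ proves the last assertion. ∎

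### 4.4 Lower Bounds

The usual construction perturbs the function $f=0$ by separated bumps. On a full support this violates lower control, so we perturb functions that already change sign. The constants in this subsection do not depend on $M$. Let $W:=[-1,1]^{d-1}\times[3/4,1]$.

**Lemma 10.** *Fix one of Cases 1–3, and let $1/h\in\{12,20,28,\dots\}$. There exist a finite union $X$ of closed boxes of positive volume with $W\subset X\subset\Omega$, disjoint open cubes $Q_1,\dots,Q_N\subset\Omega\setminus W$ of side $4h$, congruent boxes $T_j\subset Q_j\cap X$ with union $T$, and functions $f_\sigma$, $\sigma\in\{-1,1\}^N$, such that:*

*a) $f_\sigma$ satisfies (S) with constant $C$, $|f_\sigma|\le1/2$, $f_\sigma\ne0$ almost everywhere on $\Omega$, and $f_\sigma\ge c$ on $W$;*

*b) $\Delta^\zeta\le C|f_\sigma|$ on $X$, where $\Delta$ is the distance to the decision boundary defined by $X$ and $f_\sigma$;*

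*c) $\sigma_jf_\sigma\ge ch^\rho$ on $T_j$, and flipping $\sigma_j$ changes $f_\sigma$ only on $Q_j$ and by at most $Ch^\rho$;*

*d) $N\simeq h^{-d^*}$ and $\lambda^d(T)\simeq h^{\rho q_0}$.*

*In Cases 1 and 3 we have $X=\Omega$. In addition, for every $\rho>0$ there is a family with $X=\Omega$ and $N\simeq h^{1-d}$ that satisfies a)–c) for $\zeta=\min\{1,\rho\}$, and whose decision boundaries are graphs of $C$-Lipschitz functions.*

**Proof.** Since $\Omega$ is bounded, b) for one exponent implies b) for all larger ones. We first assume $\rho\ge1$. Write $x=(x',x_d)$ and put $\varepsilon:=h^\rho/8$. Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Our functions have the form

$$f_\sigma(x)=F(x_d)+\varepsilon\sum_{j=1}^N\sigma_j\prod_{i=1}^d\phi\Big(\frac{x_i-z_{j,i}}h\Big),$$

with $Q_j:=z_j+(-2h,2h)^d$. The horizontal parts $z_j'$ run through $\Lambda:=4h\mathbb Z^{d-1}\cap[-\frac12,\frac12]^{d-1}$. The bumps will have disjoint supports, so their sum satisfies (S) with constant $C$.

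At the end we multiply $f_\sigma$ by a fixed smooth cutoff that equals a small positive constant on $\Omega$ and is supported in $(-2,2)^d$. This gives (S) on $\mathbb R^d$ and $|f_\sigma|\le1/2$, and it affects only constants. We omit it from the notation.

*Cases 1 and 2: many sheets.* Fix a smooth function $\Gamma:\mathbb R\to\mathbb R$ with the following properties:

- $\Gamma(v)=(-1)^i(v+8i)$ if $|v+8i|\le2$ for some $i\in\mathbb N_0$, and $|\Gamma(v)|\ge2$ for all other $v$;
- $\Gamma(v-8)=-\Gamma(v)$ for $v\le2$, and $\Gamma(v)=v^\rho$ for $v\ge4$.

Set $\omega:=0$ in Case 1, and define

$$s:=h^{1-\omega}\in[h,1],\qquad F(u):=s^\rho\,\Gamma(u/s),\qquad\delta:=\varepsilon s^{1-\rho}\le h/8 .$$

We have $|\Gamma^{(i)}(v)|\le C(1+|v|)^{\rho-i}$ for $i\le m$, and $\Gamma^{(m)}$ is $(\rho-m)$-Hölder on $\mathbb R$. Hence $F$ satisfies the bounds of (S) on $[-2,2]$, uniformly in $s$. Also $F(u)\ge cu^\rho$ for $u\ge0$, so $f_\sigma\ge c$ on $W$.

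Put $u_i:=-8is$. The centers $z_j$ are the points $(z',u_i)$ with $z'\in\Lambda$ and $u_i\ge-1/2$. Let $T_j:=z_j+[-h,h]^{d-1}\times[-\delta/2,\delta/2]$. On $T_j$ we have $|F|\le\varepsilon/2$ and the perturbation equals $\sigma_j\varepsilon$, which gives c). Moreover,

$$N\simeq h^{1-d}/s=h^{-(d-\omega)},\qquad\lambda^d(T)\simeq\delta/s\simeq h^{\rho\omega},$$

which is d).

Fix $x'$ and $i\in\mathbb N_0$. For $|x_d-u_i|\le h$, the function $f_\sigma(x',\cdot)$ is affine with slope $\pm s^{\rho-1}$. It changes sign at a point $u^*$ with $|u^*-u_i|\le\delta$. For $h\le|x_d-u_i|\le2s$ we have $|f_\sigma(x)|\ge s^{\rho-1}(|x_d-u_i|-\delta)$. Since $h\ge8\delta$, we obtain

$$|f_\sigma(x)|\ge\tfrac12s^{\rho-1}|x_d-u^*|\qquad\text{if }|x_d-u_i|\le2s.\tag{10}$$

Outside these strips, $|f_\sigma|=|F|\ge2s^\rho$. So every vertical line contains only finitely many zeros in $\Omega$, and a) follows.

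In Case 1 we take $X:=\Omega$. Here $s=h$, and by the choice of $h$ the face $x_d=-1$ lies midway between two of the levels $u_i$. If $x\in\Omega$ lies in a strip, the corresponding sign change is thus inside $\Omega$, so $\Delta(x)\le|x_d-u^*|\le3s$. Then (10) gives $|f_\sigma(x)|\ge c\Delta(x)^\rho$. If $x_d\ge4s$, then $f_\sigma(x)=x_d^\rho$ and $\Delta(x)\le2x_d$. At all other points, $|f_\sigma|\ge2s^\rho$ and $\Delta\le5s$. This proves b) with exponent $\rho\le\zeta$.

In Case 2, let $X$ be the union of $W$ and the slabs $\{x\in\Omega:|x_d-u_i|\le2\delta\}$ with $u_i\ge-1/2$. The definition of $\omega$ gives $8\delta=h^{\rho/\zeta}$ and $s^{\rho-1}=(8\delta)^{\zeta-1}$. On a slab, the sign change $u^*$ is an interior point of the vertical section, so $\Delta(x)\le|x_d-u^*|\le3\delta$. Now (10) gives $|f_\sigma(x)|\ge\frac12\Delta(x)^\zeta$. On $W$ we have $f_\sigma\ge c$ and $\Delta\le2\sqrt d$. This proves b).

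*Case 3: one layer of order $k$.* Let $k$ be an integer with $1\le k\le\rho$. Take $X:=\Omega$, $F(u):=u^k-2\varepsilon$, the centers $(z',0)$ with $z'\in\Lambda$, and

$$T_j:=(z_j'+[-h,h]^{d-1})\times\{u>0:|u^k-2\varepsilon|\le\varepsilon/2\}.$$

Since $3\varepsilon<h^k/2$, the perturbation equals $\sigma_j\varepsilon$ on $T_j$, and c) holds. Also $N\simeq h^{1-d}$ and $\lambda^d(T)\simeq h^{\rho/k}$.

For $|x_d|\le h$ we have $f_\sigma(x)=x_d^k-\gamma^k$, where $\gamma=\gamma(x')\in(0,h)$ and $\gamma^k\in[\varepsilon,3\varepsilon]$. The sign changes at $\gamma$, and also at $-\gamma$ if $k$ is even. If $x_d\ge0$ or $k$ is even, then

$$|f_\sigma(x)|\ge\big||x_d|-\gamma\big|^k\ge\Delta(x)^k.$$

If $x_d<0$ and $k$ is odd, then $|f_\sigma(x)|=|x_d|^k+\gamma^k\ge2^{-k}\Delta(x)^k$. For $|x_d|>h$ we have $|f_\sigma(x)|\ge|x_d|^k/2$ and $\Delta(x)\le2|x_d|$. This proves a), and b) with exponent $k$.

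The choice $k=\lfloor\zeta\rfloor$ settles Case 3. For $k=1$ the boundary is the graph of $\gamma$, whose Lipschitz constant is at most $C\varepsilon/h\le C$. This gives the additional family.

*Smoothness $\rho<1$.* Only Case 1 and the additional family occur. Take the functions constructed for $\rho=1$ and compose them with $v\mapsto\operatorname{sign}(v)|v|^\rho/2$. This map is $\rho$-Hölder and preserves signs. It turns b) with exponent $1$ into b) with exponent $\rho$, and it turns the bounds $ch$ and $Ch$ in c) into $ch^\rho$ and $Ch^\rho$. All sets remain unchanged. ∎

We conclude with a form of Assouad's lemma.

**Lemma 11.** *Take a family from Lemma 10 and a probability measure $\mu$ on $X$. Let $P_\sigma$ have marginal $\mu$ and posterior $(1+f_\sigma)/2$. For every learning method there is a $\sigma$ such that, under $P_\sigma$,*

$$\mathbb E\,\mathcal E(g_D)\ge ch^\rho\mu(T)\exp\big(-Cnh^{2\rho}\max_j\mu(Q_j)\big).$$

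**Proof.** Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. The posteriors lie in $[1/4,3/4]$, so by c) the Kullback–Leibler divergence between $P_\sigma^n$ and $P_{\sigma'}^n$ is at most $L:=Cnh^{2\rho}\max_j\mu(Q_j)$. The two error probabilities of any test between them therefore sum to at least $e^{-L}/2$, see (Tsybakov, 2009, Lemma 2.6).

For $x\in T_j$, use $\operatorname{sign}g_D(x)$ as such a test. Averaged over $\sigma$, the probability of a wrong sign at $x$ is at least $e^{-L}/4$. Since $|f_\sigma|\ge ch^\rho$ on $T$, integration over $T$ gives the assertion. ∎

## Appendix A.

Zero sets of smooth functions that are close to polynomials, or that vanish to finite order, are known to have finite $(d-1)$-dimensional measure locally, see (Yomdin, 1984) and (Bär, 1999). We need a covering bound under finite smoothness, with explicit dependence on the scale $\ell$ from Section 4.3.

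**Lemma 12.** *Let $\rho>1$, let $f$ satisfy (S), and let $u,\ell_0\in(0,1]$. Then $\{z\in Z:\ell(z)\ge\ell_0\}$ can be covered by $Cu^{1-d}/\ell_0$ balls of radius $u$.*

**Proof.** It suffices to bound the size of a subset $\mathcal Z$ whose points have mutual distances greater than $4u$. Let $\tau\in(0,1/2]$ be a small constant. If $u>\tau\ell_0$, then $|\mathcal Z|\le Cu^{-d}\le Cu^{1-d}/(\tau\ell_0)$. So assume $u\le\tau\ell_0$. We count local minima of $f^2$ along lines in two ways.

*Step 1: finitely many directions suffice.* Consider pairs $R,R'$ of homogeneous polynomials of degrees at most $m$, each with supremum norm $1$ on the unit sphere. Their product is nonzero. By compactness, its supremum norm on the sphere is at least a constant $2c_1$. These products are uniformly Lipschitz. Hence there is a finite set $E$ of unit vectors, depending only on $d$ and $m$, such that every pair admits an $e\in E$ with $|R(e)R'(e)|\ge c_1$. Then both $|R(e)|\ge c_1$ and $|R'(e)|\ge c_1$.

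*Step 2: every zero produces local minima on many lines.* Fix $z\in\mathcal Z$ and put $J:=\max_{1\le i\le m}\|\nabla^if(z)\|u^i$. Let $j'$ attain this maximum, and let $j$ attain the maximum in the definition of $\ell(z)$. Since $f(z)=0$, we have $j\ge1$. Moreover,

$$J\ge\ell(z)^{\rho-j}u^j\ge\tau^{-(\rho-m)}u^\rho .\tag{11}$$

By Step 1, we can assign to $z$ a direction $e\in E$ with

$$|\partial_e^jf(z)|\ge c_1\ell(z)^{\rho-j},\qquad|\partial_e^{j'}f(z)|u^{j'}\ge c_1J .$$

By the equivalence of norms, the Taylor polynomial of $t\mapsto f(z+te)$ at $0$ has supremum norm at least $2c_2J$ on each of $[-u,0]$ and $[0,u]$. If $\tau$ is small, (11) shows that the remainder is at most $c_2J$. So there are $t_-<0<t_+$ in $[-u,u]$ with $|f(z+t_\pm e)|\ge c_2J$.

By (6) and (11), $\|\nabla f\|\le CJ/u$ on $B_{2u}(z)$. Hence there is a $c_3\in(0,1]$ such that, for all $y\in B_{c_3u}(z)$,

$$|f(y)|\le c_2J/3,\qquad|f(y+t_\pm e)|\ge2c_2J/3 .$$

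Thus $f^2$, restricted to the line through $y$ in direction $e$, has a local minimum at some $y^*\in B_{2u}(z)$. For small $\tau$, (8) gives $|\partial_e^jf(y^*)|\ge\frac{c_1}2\ell_0^{\rho-j}$. Therefore

$$f(y^*)\,\partial_ef(y^*)=0\qquad\text{and}\qquad\max_{1\le i\le m}|\partial_e^if(y^*)|^{1/(\rho-i)}\ge c_4\ell_0 .\tag{12}$$

*Step 3: every line contains few such points.* Let $\varphi$ be the restriction of $f$ to a line in direction $e$. Let $y^*$ be a point of this line that satisfies (12), and let $i$ attain the maximum there. By the one-dimensional version of (8), $\varphi^{(i)}$ has no zero within distance $c_5\ell_0$ of $y^*$. By Rolle's theorem, $\varphi$ has at most $i$ zeros in this interval, and $\varphi'$ has at most $i-1$. So at most $2m$ points of the interval satisfy (12). Consequently, at most $C/\ell_0$ points of the line within distance $2$ of $\Omega$ satisfy (12).

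*Step 4: double counting.* Let $N_e$ points of $\mathcal Z$ be assigned to $e$, and project their balls $B_{c_3u}(z)$ onto $e^\perp$. This gives $N_e$ balls of dimension $d-1$ and radius $c_3u$, all contained in a set of bounded measure. The balls $B_{2u}(z)$ are disjoint, so by Steps 2 and 3 no point of $e^\perp$ lies in more than $C/\ell_0$ of the projections. Hence $N_eu^{d-1}\le C/\ell_0$. Summing over $e\in E$ finishes the proof. ∎

## References

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 35:608–633, 2007.

C. Bär. Zero sets of solutions to semilinear elliptic systems of first order. *Invent. Math.*, 138, 1999.

P. Binev, A. Cohen, W. Dahmen, and R. DeVore. Classification algorithms using adaptive partitioning. *Ann. Statist.*, 42:2141–2163, 2014.

I. Blaschzyk and I. Steinwart. Improved classification rates under refined margin conditions. *Electron. J. Stat.*, 12:793–823, 2018.

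I. Blaschzyk and I. Steinwart. Improved classification rates for localized SVMs. arXiv:1905.01502, 2019.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7, 1973.

A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*, 12, 1999.

R. M. Castro and R. D. Nowak. Minimax bounds for active learning. *IEEE Trans. Inform. Theory*, 54, 2008.

N. Cesa-Bianchi, C. Gentile, and F. Orabona. Robust bounds for classification via selective sampling. In *ICML*, 2009.

C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA*, 75, 1978.

J. García and P. Petersen. Minimax learning rates for estimating binary classifiers under margin conditions. arXiv:2505.10628, 2025.

T. Hamm and I. Steinwart. Intrinsic dimension adaptive partitioning for kernel methods. arXiv:2107.07750, 2021.

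T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

E. Mammen and A. B. Tsybakov. Smooth discrimination analysis. *Ann. Statist.*, 27:1808–1829, 1999.

M. Meister and I. Steinwart. Optimal learning rates for localized SVMs. *J. Mach. Learn. Res.*, 17, 2016.

C. Scott and R. D. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Trans. Inform. Theory*, 52:1335–1353, 2006.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

R. Thom. On some ideals of differentiable functions. *J. Math. Soc. Japan*, 19, 1967.

P. Thomann, I. Blaschzyk, M. Meister, and I. Steinwart. Spatial decompositions for large scale SVMs. In *AISTATS*, 2017.

A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Ann. Statist.*, 32, 2004.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

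Y. Yomdin. The set of zeroes of an "almost polynomial" function. *Proc. Amer. Math. Soc.*, 90, 1984.

W. Zhang, J. He, Z. Fan, and Q. Gu. On the interplay between misspecification and sub-optimality gap in linear contextual bandits. In *ICML*, 2023.
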